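\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Pa}{\mathtt{Pa}}
\newcommand{\Des}{\mathtt{Des}}
\newcommand{\Iso}{\texttt{Isolate}}
\newcommand{\wt}{\widetilde}

\title{A short proof for causal structure learning with advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choo, Gouleakis and Bhattacharyya showed how to recover a causal DAG $G^*$ from its essential graph and a possibly wrong advice DAG. They use $\cO(\max\{1,\log\psi\})$ times as many atomic interventions as it takes to verify $G^*$, where $\psi$ measures the error of the advice, and lose a further factor $\log k$ for interventions of size at most $k$. We give a short proof of this theorem from the definitions. The advice ranks the vertices, the $i$-th vertex receives weight $1/i^2$, and each round of interventions halves the weight of every unoriented component. All costs are charged to the tails of covered edges, whose number is constant on a Markov equivalence class. A small change to the algorithm replaces the product of the two logarithms by their sum.
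\end{abstract}

\section{Introduction}

A \emph{causal directed acyclic graph} (DAG) records which of $n$ variables act directly on which others. Observations determine the true DAG $G^*$ only up to Markov equivalence, and the remaining edges have to be oriented by interventions. The usual benchmark is the \emph{verification number} $\nu_k(G^*)$: the number of interventions, each on at most $k$ variables, needed to confirm a correct guess of $G^*$. Without a guess, $\cO(\log n\cdot\nu_1(G^*))$ atomic interventions suffice \cite{CSB22}.

Choo, Gouleakis and Bhattacharyya \cite{CGB23} considered a learner whose guess $\wt G$ may be wrong. Their main theorem replaces $n$ in this bound by an error measure $\psi(G^*,\wt G)\le n$. The proof has three parts. First, verification numbers of equivalent DAGs are shown to differ by at most a factor of two, by carrying a special maximal matching along a sequence of edge reversals. Second, the \texttt{SubsetSearch} algorithm of \cite{CS23a} is imported, and with it a separator theorem and a lower bound on $\nu_1$. Third, this subroutine is called on growing neighborhoods, on a schedule that squares their size and also looks back one hop. We show that one counting argument and one halving argument can replace all three parts.

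\subsection{Our contributions}

\begin{itemize}
\item \textbf{Adaptive search algorithm.} We prove the main theorem of \cite{CGB23} for every $k\ge1$, with the same measure $\psi$ and with explicit constants (Theorem~\ref{thm:main}). Our algorithm fixes vertex weights once and then runs a single loop.
\item \textbf{Verification cost.} Equivalent DAGs have equally many tails of covered edges (Theorem~\ref{thm:tails}). This count gives the factor of two, and it also pays for each round of the search.
\item \textbf{Bounded size interventions.} Changing one line improves the approximation factor to $\cO(\max\{1,\log\psi\}+\log k)$ (Theorem~\ref{thm:sum}). The main proof does not depend on this.
\end{itemize}

Beyond the graphical description of the model, the only outside fact we use is that Meek's rules run in polynomial time and compute essential graphs. Every structural statement that we need is proved here.

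\subsection{Paper organization}

Section~\ref{sec:prelim} gives the definitions and the sources of the ideas we use. Section~\ref{sec:results} states the results, and Section~\ref{sec:tech} explains the algorithm. The complete proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries and Related Work}\label{sec:prelim}

Logarithms are to base $2$. For a DAG $G$ on a vertex set $V$, adjacency, cliques, connectivity and distance refer to its skeleton, and $G[A]$ is the subgraph induced by $A\subseteq V$. The set $N^r(A)$ consists of the vertices at distance at most $r$ from $A$. We write $\Pa(v)$ for the parents of $v$, put $\Pa[v]=\Pa(v)\cup\{v\}$, and write $\Des[v]$ for $v$ together with its descendants. The set $\Pa[v]$ determines $v$, which is its last element in any topological order.

A \emph{v-structure} is a pair of arcs $a\to b\gets a'$ with $a,a'$ non-adjacent. A DAG without one is \emph{moral}; equivalently, every $\Pa[v]$ is a clique. An arc $u\to v$ is a \emph{covered edge} if $\Pa(v)=\Pa[u]$ \cite{Chi95}. Let $\cC(G)$ be the set of covered edges, and let
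\[
T(G)=\{u : u\to v\in\cC(G)\text{ for some }v\}
\]
be the set of their \emph{tails}.

\subsection{Ideal interventions}

Our model is that of \cite{CGB23}, with causal sufficiency, faithfulness and ideal interventions. It has the following graphical description \cite{VP90,HB12}. An \emph{intervention} is a set $S\subseteq V$, called \emph{atomic} if $|S|=1$. It \emph{cuts} the edges with exactly one endpoint in $S$, and reveals their directions. For a set $\cI$ of interventions, $[G]_\cI$ consists of the DAGs that have the same skeleton and v-structures as $G$ and agree with $G$ on every edge cut by a member of $\cI$. In the \emph{essential graph} $\cE_\cI(G)$, an edge is directed if all members of $[G]_\cI$ agree on it, and undirected otherwise. We omit the subscript when $\cI=\emptyset$. Meek's rules compute $\cE_\cI(G)$ in polynomial time from $\cE(G)$ and the revealed directions \cite{Mee95}.

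The \emph{chain components} of $\cE_\cI(G)$ are the vertex sets of the connected components formed by its undirected edges. A chain component is \emph{non-trivial} if it has at least two vertices. Two facts are immediate from the definitions. Enlarging the set of cut edges can only shrink the set of undirected edges. Also, since cut edges are directed, each chain component lies inside or is disjoint from each $S\in\cI$.

\subsection{Verifying sets}

We say that $\cI$ \emph{verifies} $G$ if $\cE_\cI(G)=G$. The number $\nu_k(G)$ is the least size of a verifying set whose members have size at most $k$. Choo, Shiragur and Bhattacharyya \cite{CSB22} showed that $\cI$ verifies $G$ exactly when it cuts all covered edges, and that these edges form a forest. Thus the family $\cV(G)$ of minimum atomic verifying sets is the family of minimum vertex covers of $\cC(G)$. We reprove both facts. Lemma~\ref{lem:chain} also reproves the properties of covered edges and chain components that we need, which go back to \cite{Chi95,Mee95,HB12}; see also \cite{CS23a}.

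Porwal, Srivastava and Sinha \cite{PSS22} proved $(n-c)/2\le\nu_1(G)\le n-c$, where $c$ is the total number of maximal cliques in the chain components of $\cE(G)$. This already implies the factor of two in \cite{CGB23}. Their lower bound rests on the construction of a special topological order. The upper bound has a short proof in \cite{CSB22}, from the observation that a tail is never the last vertex of a maximal clique. We use the converse of this observation to get the lower bound as well.

\subsection{Adaptive search using ideal interventions}

Repeatedly intervening on a clique separator of every chain component is the method of \cite{CSB22}. The separators are those of Gilbert, Rose and Edenbrandt \cite{GRE84}, and Lemma~\ref{lem:sep} is a version of their theorem. The cost of a round is bounded in \cite{CSB22} by strengthening the clique lower bound of \cite{SMG20}; Lemma~\ref{lem:count}(b) does this job here. Weighted separators appear in \texttt{SubsetSearch} \cite{CS23a}, where the weights confine the search to a given subgraph. For $k>1$, the algorithms of \cite{CSB22,CS23a,CS23b,CGB23} use the separating systems of \cite{SKDV15} and lose a factor $\log k$. We use the familiar binary form of that construction.

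\subsection{Other related work}

Bisecting by weight is a classical way to build search trees \cite{Meh75}, and finding the $i$-th item of a list in $\cO(\log i)$ steps is unbounded search \cite{BY76}. Our weights apply these ideas to the separator method. Search with a predicted target has recently been studied on trees \cite{DD26}. We know of no proof of the main theorem of \cite{CGB23} other than the original. Substituting \cite{PSS22} for its first part would leave the other two in place.

\section{Results}\label{sec:results}

\subsection{Structural property of verification numbers}

Let $\tau=\sum_H(|H|-c(H))$, where $H$ ranges over the chain components of $\cE(G^*)$ and $c(H)$ is the number of maximal cliques of $G^*[H]$. The inequalities below are, for $k=1$, those of \cite{PSS22}. The identity is what makes their proof short.

\begin{theorem}\label{thm:tails}
Every $G\in[G^*]$ has $|T(G)|=\tau$, and $\nu_1(G)\le\tau\le2k\,\nu_k(G)$ for all $k\ge1$. In particular, $\nu_1(G)\le2\nu_1(G')$ for all $G,G'\in[G^*]$.
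\end{theorem}

\subsection{Adaptive search with imperfect DAG advice}

For $A\subseteq V$, the \emph{relevant nodes} $\rho(\cI,A)$ are the endpoints of the undirected edges of $\cE_\cI(G^*)[A]$. A vertex set in the place of $\cI$ stands for the atomic interventions on its elements.

\begin{definition}[Quality measure \cite{CGB23}]
Let $\wt G\in[G^*]$. For $\wt V\in\cV(\wt G)$, let $h(G^*,\wt V)\in\{0,\dots,n\}$ be the least $r$ such that $N^r(\wt V)$ contains both endpoints of every covered edge of $G^*$. Then
\[
\psi(G^*,\wt G)=\max_{\wt V\in\cV(\wt G)}\Bigl|\rho\bigl(\wt V,N^{h(G^*,\wt V)}(\wt V)\bigr)\Bigr|.
\]
\end{definition}

From now on we write
\[
\psi=\psi(G^*,\wt G),\qquad L=\lceil2\log\max\{1,\psi\}\rceil,\qquad \ell=\lceil\log(k+1)\rceil .
\]

\begin{theorem}[Main theorem of \cite{CGB23}, with explicit constants]\label{thm:main}
On input $\cE(G^*)$, $\wt G\in[G^*]$ and $k\ge1$, Algorithm~\ref{alg} adaptively chooses a set $\cI$ of interventions of size at most $k$ such that $\cE_\cI(G^*)=G^*$ and
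\[
|\cI|\le(2+4L)\,\ell\,\nu_k(G^*).
\]
It is deterministic and runs in polynomial time. The bound is
\begin{enumerate}
\item $\cO(\max\{1,\log\psi\}\cdot\nu_1(G^*))$ for $k=1$, and
\item $\cO(\max\{1,\log\psi\}\cdot\log k\cdot\nu_k(G^*))$ for $k>1$.
\end{enumerate}
\end{theorem}

The factor $\ell$ need only be paid once.

\begin{theorem}\label{thm:sum}
After a change to line~\ref{line:round} of Algorithm~\ref{alg}, Theorem~\ref{thm:main} holds with $|\cI|\le(2\ell+6L)\,\nu_k(G^*)$.
\end{theorem}

\section{Techniques}\label{sec:tech}

\subsubsection*{Starting point: Halve every component}

Give the vertices positive weights. Every chain component has a clique whose removal leaves pieces of at most half its weight, and such a clique can be read off from $\wt G$. Its size is at most one more than the number of tails of $G^*$ in the component. So we can halve all components at once by cutting the edges at no more than $2\tau$ vertices. With equal weights this takes about $\log n$ rounds, however good the advice is.

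\subsubsection*{Tweak: Let the advice choose the weights}

Every non-trivial chain component contains an undirected covered edge of $G^*$. Once the edges at $\wt V$ have been cut, list the vertices in the order in which they become relevant in $N^r(\wt V)$ as $r$ grows. The undirected covered edges then lie among the first $\psi$ vertices. If the $i$-th vertex has weight $1/i^2$, the total weight is less than $2$, while a non-trivial component always weighs at least $2/\psi^2$. There is room for only $L$ halvings, and the algorithm never has to estimate $\psi$.

\subsubsection*{Putting together}

One routine, $\Iso(X)$, handles all values of $k$. Split $X$ into $\lceil|X|/k\rceil$ groups of at most $k$ vertices, and number the members of each group from $1$ using $\ell$ bits. For each group and each bit position, intervene on the members that have a $1$ in that position. The numbers within a group are distinct and non-zero, so
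\begin{equation}\label{eq:iso}
\Iso(X)\text{ cuts every edge with an endpoint in $X$, using at most $\ell\lceil|X|/k\rceil$ interventions.}
\end{equation}
For $k=1$ it just intervenes on each vertex of $X$. In Algorithm~\ref{alg}, $\cI$ is the set of interventions made so far, and $w(A)=\sum_{v\in A}w(v)$.

\begin{algorithm}[ht]
\caption{Weighted halving with advice.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $\cE(G^*)$, advice $\wt G\in[G^*]$, size bound $k$.
\State Compute a minimum vertex cover $\wt V$ of $\cC(\wt G)$. Run $\Iso(\wt V)$, and let $\cI_0$ be the interventions made.\label{line:first}
\State List $V$ as $v_1,\dots,v_n$ so that each of the nested sets $\rho(\cI_0,N^r(\wt V))$, $0\le r\le n$, is a prefix. Set $w(v_i)=1/i^2$.
\While{$\cE_\cI(G^*)$ has an undirected edge}
  \For{each non-trivial chain component $H$ of $\cE_\cI(G^*)$}
    \State In the DAG $\wt G[H]$, take the topologically last $v$ with $w(\Des[v])>w(H)/2$, and set $K_H=\Pa[v]$.\label{line:sep}
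  \EndFor
  \State Run $\Iso(\bigcup_HK_H)$.\label{line:round}
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Conclusion and discussion}

Search with advice needs the same loop as search without it, run with different weights. The definition of $\psi$ enters the proof only once, to place the undirected covered edges of $G^*$ in a prefix of length at most $\psi$. Any other ranking of the vertices, for instance by an expert's confidence, gives the same guarantee in terms of the corresponding prefix.

Since $\psi\le n$ and we may assume $k\le n$, Theorem~\ref{thm:sum} gives $\cO(\log n\cdot\nu_k(G^*))$ with an arbitrary member of $[G^*]$ as advice. This removes the factor $\log k$ from the bound of \cite{CSB22}.

\appendix

\section{Deferred proofs}\label{sec:proofs}

\subsection{Preliminaries}

In the first two lemmas, ``first'' and ``last'' refer to a fixed topological order of $D$.

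\begin{lemma}[Counting tails]\label{lem:count}
Let $D$ be a moral DAG with $m$ vertices and $c$ maximal cliques. Then
\begin{enumerate}[(a)]
\item $|T(D)|=m-c$;
\item $|T(D)|\ge|K|-1$ for every clique $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A clique with last vertex $u$ is contained in the clique $\Pa[u]$. So $c$ counts the vertices $u$ for which $\Pa[u]$ is maximal, and we must show that the other vertices are exactly the tails. If $u\to v$ is covered, then $\Pa[u]\subsetneq\Pa[v]$. Conversely, suppose that $\Pa[u]$ is not maximal, and let $v$ be the first vertex that extends it to a larger clique. As $v$ is not a parent of $u$, it comes after $u$, so $\Pa[u]\subseteq\Pa(v)$. Since $\Pa(v)$ is a clique, any further parent of $v$ would be an earlier extension. Hence $u\to v$ is covered.

(b) The last vertex of $K$ has at least $|K|-1$ parents. For $1\le j\le|K|-1$, let $v$ be the first vertex of $D$ with at least $j$ parents, and let $u$ be its last parent. Then $\Pa(v)\subseteq\Pa[u]$, and $u$ has fewer than $j$ parents, so
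\[
j\le|\Pa(v)|\le|\Pa[u]|\le j .
\]
Thus $u$ is a tail with $|\Pa[u]|=j$, and different $j$ give different tails.
\end{proof}

\begin{lemma}[Halving]\label{lem:sep}
Let $D$ be a connected moral DAG with positive vertex weights. Call a set \emph{heavy} if it has more than half of the total weight. Then $\Des[v]$ is heavy for some $v$, and for the last such $v$ the clique $\Pa[v]$ meets every heavy connected set.
\end{lemma}

\begin{proof}
If a set $A$ is connected and $u\in A$ has no parent in $A$, then $A\subseteq\Des[u]$. Indeed, a shortest path from $u$ within $A$ starts with a forward arc, and its first backward arc would form a v-structure with the preceding one. In particular, every vertex descends from the first vertex of $D$, so $v$ exists.

Suppose that a heavy connected set $A$ avoids $\Pa[v]$. Two heavy sets intersect, so $A\cup\Des[v]$ is connected. It contains no parent of $v$, and hence $A\subseteq\Des[v]\setminus\{v\}$. The first vertex $u$ of $A$ therefore comes after $v$. But $\Des[u]\supseteq A$ is heavy, contrary to the choice of $v$.
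\end{proof}

\begin{lemma}[Chain components]\label{lem:chain}
Let $G$ be a DAG and let $H$ be a chain component of $\cE_\cI(G)$.
\begin{enumerate}[(a)]
\item A covered edge of $G$ that $\cI$ does not cut is undirected in $\cE_\cI(G)$.
\item $G[H]$ is moral, and its covered edges are exactly the covered edges of $G$ that lie inside $H$.
\item If $H$ is non-trivial, it contains a covered edge of $G$ that $\cI$ does not cut.
\end{enumerate}
By (a) and (c), $\cI$ verifies $G$ if and only if it cuts every covered edge.
\end{lemma}

\begin{proof}
(a) Reverse the covered edge $u\to v$. This creates no cycle, since a second directed path from $u$ to $v$ would enter $v$ through a parent of $u$. The edge is in no v-structure before or after the reversal, since $u$ and $v$ share all their other parents. So the new DAG is in $[G]_\cI$.

(b) Suppose that $a\to b$ is directed and $b-x$ is undirected in $\cE_\cI(G)$. Choose $G_1,G_2\in[G]_\cI$ with $b\to x$ in $G_1$ and $x\to b$ in $G_2$. They have the same v-structures, so $a$ and $x$ are adjacent. By acyclicity, $a\to x$ in $G_1$. We apply this twice, with $b\in H$.

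First, let $a\notin H$ be a parent of $b$. All edges between $a$ and $H$ are directed in $\cE_\cI(G)$, so $a\to x$ holds in $G$ as well as in $G_1$. Continuing along undirected edges, we find that all vertices of $H$ have the same parents outside $H$. This gives the claim about covered edges.

Second, let $a\to b\gets a'$ be a v-structure. Both arcs are directed in $\cE_\cI(G)$, so $a\to x\gets a'$ is a v-structure of $G_1$, and hence of $G$. Continuing in the same way, $a$ is a parent of every vertex of $H$, so $a\notin H$. Thus $G[H]$ is moral.

(c) By (b) and Lemma~\ref{lem:count}(b), with $K$ an edge, $H$ contains a covered edge of $G$. No member of $\cI$ cuts an edge inside a chain component.
\end{proof}

\subsection{Verification numbers within an equivalence class}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
By Lemma~\ref{lem:chain}(a,b) with $\cI=\emptyset$, the set $T(G)$ is the disjoint union of the sets $T(G[H])$ over the chain components $H$ of $\cE(G)=\cE(G^*)$. Lemma~\ref{lem:count}(a) gives $|T(G)|=\tau$. Atomic interventions on $T(G)$ cut every covered edge, so $\nu_1(G)\le\tau$.

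Now pick one covered edge leaving each tail. At most one covered edge enters any vertex $v$, because $\Pa(v)=\Pa[u]$ determines $u$. Each vertex thus lies on at most two of the $\tau$ picked edges, and an intervention of size at most $k$ cuts at most $2k$ of them. A verifying set cuts them all, so $\tau\le2k\,\nu_k(G)$.
\end{proof}

\subsection{Adaptive search with imperfect advice}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nu=\nu_k(G^*)$, and call an iteration of the while loop a \emph{round}. For a chain component $H$, the DAG $G^*[H]$ is connected, and it is moral by Lemma~\ref{lem:chain}(b). The same holds for $\wt G[H]$, which has the same skeleton and v-structures. So Lemma~\ref{lem:sep} applies in line~\ref{line:sep}.

\medskip\noindent\textbf{Number of rounds.}
By \eqref{eq:iso}, a round turns each vertex of $K_H$ into a trivial chain component. Any non-trivial component left inside $H$ is connected and avoids $K_H$, so it weighs at most $w(H)/2$ by Lemma~\ref{lem:sep}. As $w(V)<2$, every non-trivial component weighs less than $2^{1-t}$ after $t$ rounds.

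Let $h=h(G^*,\wt V)$ and $R=\rho(\cI_0,N^h(\wt V))$. Since $\cI_0$ cuts every edge with an endpoint in $\wt V$, we have $R\subseteq\rho(\wt V,N^h(\wt V))$. So $R$ is a prefix of the list and has at most $\psi$ vertices.

Suppose that a non-trivial component $H$ remains after $t\ge0$ rounds. By Lemma~\ref{lem:chain}(c), it contains a covered edge of $G^*$ that has not been cut. This edge is undirected in $\cE_{\cI_0}(G^*)$ by Lemma~\ref{lem:chain}(a), and it lies inside $N^h(\wt V)$ by the definition of $h$. Both endpoints are therefore in $R$, so $\psi\ge2$ and
\[
2/\psi^2\le w(H)<2^{1-t}.
\]
Hence $t<2\log\psi$. The loop thus ends within $L$ rounds, and then $\cE_\cI(G^*)=G^*$.

\medskip\noindent\textbf{Number of interventions.}
Theorem~\ref{thm:tails} gives $|\wt V|\le|T(\wt G)|=\tau\le2k\nu$, so line~\ref{line:first} uses at most $2\ell\nu$ interventions by \eqref{eq:iso}. In any round, the sets $T(G^*[H])$ for non-trivial $H$ are disjoint non-empty subsets of $T(G^*)$, by Lemma~\ref{lem:chain}(b,c). Each $K_H$ is a clique of $G^*[H]$, so Lemma~\ref{lem:count}(b) yields
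\[
\sum_H|K_H|\le\sum_H\bigl(|T(G^*[H])|+1\bigr)\le2\tau\le4k\nu .
\]
A round therefore uses at most $4\ell\nu$ interventions, and the total is at most $(2+4L)\ell\nu$.

\medskip\noindent\textbf{Running time.}
The covered edges of $\wt G$ form a forest, since two of them would enter the topologically last vertex of any cycle. So $\wt V$ can be found by repeatedly taking and deleting the neighbor of a leaf. The remaining steps are graph searches, Meek's rules, and arithmetic on fractions whose common denominator $(n!)^2$ has $\cO(n\log n)$ bits.
\end{proof}

\subsection{Bounded size interventions}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Replace line~\ref{line:round} as follows. List each $K_H$ in any order, and find the first vertex at which the running weight exceeds $w(K_H)/2$. Let $K_H^2$ consist of this vertex, and let $K_H^1$ and $K_H^3$ be the parts before and after it. These two parts weigh at most $w(H)/2$ each. For $j=1,2,3$, split $X_j=\bigcup_HK_H^j$ into $\lceil|X_j|/k\rceil$ groups of size at most $k$, and intervene once on each group.

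A non-trivial component left inside $H$ either lies in one group, and hence in $K_H^1$ or $K_H^3$, or avoids $K_H$. In both cases it weighs at most $w(H)/2$, so there are still at most $L$ rounds. Moreover,
\[
|K_H^j|\le\max\{1,|K_H|-1\}\le|T(G^*[H])|,
\]
so $|X_j|\le\tau\le2k\,\nu_k(G^*)$. Each round now uses at most $6\nu_k(G^*)$ interventions, and line~\ref{line:first} uses at most $2\ell\,\nu_k(G^*)$ as before.
\end{proof}

\end{document}
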